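# A Short Proof of the Non-Optimality of the Gaussian Mechanism Under the Moments Accountant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private machine learning commonly adds Gaussian noise to clipped gradients and tracks the privacy loss with the moments accountant (MA). A theorem of Li, Ren, Zhao, and Yang states that the Gaussian mechanism (GM) does not minimize this loss for a given mean square error. Their argument derives variational conditions for an unknown optimal density, removes subsampling by an amplification lemma, and then tests GM against the conditions. We give a shorter, direct proof. Multiplying the Gaussian density by $1+t\psi$, for an explicit quartic polynomial $\psi$, preserves the mean square error. For small $t>0$, one completion of the square shows that it strictly lowers the privacy loss. The proof is self-contained and covers every dimension, sensitivity, noise variance, sampling ratio, iteration number, and failure probability.

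## INDEX TERMS

Differential Privacy, Gaussian Mechanism, Moments Accountant, Privacy-utility Trade-off, Hermite Perturbation.

## I. INTRODUCTION

A model trained on personal data can reveal that data. Differential privacy (DP) [1] limits such disclosure by randomizing the training process. In differentially private stochastic gradient descent (DP-SGD) [2], each iteration samples a mini-batch, clips its gradients, and adds noise. More noise gives stronger privacy and less accurate updates, so the noise distribution should provide as much privacy as possible for the error it causes. The usual choice is GM, with the accumulated privacy loss computed by MA.

### A. MOTIVATION

Li, Ren, Zhao, and Yang [3] asked whether this choice is optimal. They compare continuous noise densities with the same mean square error, and prefer the one to which MA assigns the smaller $\varepsilon$ [3, Problem 1]. Their main theoretical conclusion is that GM is not optimal [3, Theorem 7]. Their argument uses several auxiliary results and does not produce a better density, although their experiments find one for particular parameters. This suggests the following question.

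*Can one write down a density that improves on GM, for arbitrary parameters, and verify the improvement by a short calculation?*

### B. BASIC IDEA

Let $\mathbf z$ be a standard Gaussian vector in $\mathbb R^d$, with density $\varphi$. The polynomial
$$\psi(\mathbf x)=(\|\mathbf x\|^2-d-2)^2-2(d+2)$$
satisfies $\mathbb E\,\psi(\mathbf z+\mathbf m)=\|\mathbf m\|^4$ for every $\mathbf m$, and replacing $\varphi$ by $(1+t\psi)\varphi$ preserves the second moment.

MA is determined by a nonnegative combination of the integer moments of the likelihood ratio between the noise shifted by a vector $\mathbf g$ and the unshifted noise. To first order in $t$, the replacement changes the $k$-th moment by the relative amount
$$t\left[k(k-1)^4-(k-1)k^4\right]\|\mathbf g\|^4 .$$
This is negative for every $k\ge2$ and $\mathbf g\neq\mathbf 0$. All the relevant moments therefore decrease together, whatever the sampling ratio.

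### C. CHALLENGES AND CONTRIBUTIONS

Two maxima in the definition of MA need attention. One is over the two orderings of a pair of neighboring datasets, and it is settled by a reflection. The other is over the shifts $\mathbf g$, and it requires a Taylor estimate that is uniform in $\mathbf g$. The contributions are as follows.

1) We prove [3, Theorem 7] using the binomial theorem, Gaussian moments, and Taylor's theorem in one variable. No Lagrange multipliers, functional derivatives, or amplification theorems are needed, and no result of [3] is assumed.

2) We exhibit a one-parameter family that always contains a better mechanism than GM. Its densities are smooth, positive, and spherically symmetric.

Section II reviews earlier work, and Section III fixes the notation. Section IV introduces the family, Section V states the main theorem, and Section VI concludes. The Appendix contains all proofs.

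## II. RELATED WORK

Three lines of research bear on the proof.

### A. PRIVACY LOSS ACCOUNTANT

MA is due to Abadi et al. [2] and is closely related to Rényi DP [4]. Mironov, Talwar, and Zhang [5, Section 3.1] showed that, for centrally symmetric noise, one of the two integrals in MA always dominates the other. This comparison also appears in [3, Theorem 3]. Our Theorem 1 is its integer-order case. We prove it by the reflection argument of [5], with a geometric sum in place of their derivative calculation. The binomial expansion of the dominant integral and its evaluation for Gaussian noise are also known [5, Section 3.3], [6].

### B. NOISE DISTRIBUTION DESIGN AND OPTIMAL MECHANISM

The closest work is [3], to which we owe the statement and the idea of testing GM at first order. Alghamdi et al. [7], [8] minimize the worst-case Kullback–Leibler divergence, which governs the limit of many compositions, and compute distributions that outperform GM. Gilani et al. [9] optimize scalar noise numerically at a given Rényi order. These comparisons with GM are computed at chosen parameter values. In the other direction, Wei, Bienstock, and Polychroniadou [10] prove that GM is asymptotically optimal for a single release as $d\to\infty$, when $\delta$ is small enough. The result here is a strict inequality under MA in each fixed dimension.

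### C. HERMITE PERTURBATION

Abbe and Zheng [11] multiplied Gaussian densities by Hermite perturbations to show that Gaussian inputs are suboptimal in several communication problems; see also Liu [12]. We borrow this device. Our $\psi$ is the classical radial analogue of the fourth Hermite polynomial and equals $x^4-6x^2+3$ when $d=1$. What we add is the observation that this single direction lowers all the moments used by MA.

## III. PRELIMINARIES

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and integrals are over $\mathbb R^d$. Throughout, $\varphi(\mathbf x)=(2\pi)^{-d/2}e^{-\|\mathbf x\|^2/2}$ and $\mathbf z\sim\varphi$. Table 1 lists the parameters.

**TABLE 1. Parameters and Their Ranges**

| Parameter | Meaning |
|---|---|
| $d\in\mathbb Z^+$ | Dimension |
| $\Delta>0$ | Global sensitivity |
| $\sigma^2>0$ | Noise variance per coordinate |
| $q\in(0,1]$ | Sampling ratio |
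| $T\in\mathbb Z^+$ | Iteration number |
| $\delta\in(0,1)$ | Failure probability |

### A. DIFFERENTIAL PRIVACY (DP)

**Definition 1 (DP [1]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
whenever $D,D'$ are neighboring datasets and $E$ is measurable.

We consider mechanisms that add noise with density $h$ to a vector-valued query. Passing to a neighboring dataset shifts the query by a vector $\mathbf g$ with $\|\mathbf g\|\le\Delta$. GM uses the density $\varphi_\sigma(\mathbf x)=\sigma^{-d}\varphi(\mathbf x/\sigma)$.

### B. MA WITH PRIVACY AMPLIFICATION

We use the accountant of [2] as formulated in [3, Section III-C]. With sampling ratio $q$, it compares $h$ with the mixture
$$h_{q,\mathbf g}(\mathbf x)=(1-q)h(\mathbf x)+q\,h(\mathbf x-\mathbf g).$$
For $\lambda\in\mathbb Z^+$, write $I_\lambda(f_1,f_2)=\int (f_1/f_2)^\lambda f_1\,d\mathbf x$ and
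$$\alpha(\lambda;h)=\sup_{\|\mathbf g\|\le\Delta}\ \ln\max\{I_\lambda(h,h_{q,\mathbf g}),\,I_\lambda(h_{q,\mathbf g},h)\}.\tag{1}$$
The privacy loss after $T$ iterations is
$$\varepsilon(h)=\inf_{\lambda\in\mathbb Z^+}\frac{T\alpha(\lambda;h)+\ln(1/\delta)}{\lambda}.\tag{2}$$

## IV. QUARTIC PERTURBATION FAMILY

Section IV-A defines the competing densities, and Section IV-B evaluates them under MA. We take $\sigma=1$ in this section, since the general case follows by scaling.

### A. DEFINITION AND UTILITY GUARANTEE

**Definition 2 (Quartic Perturbation).** Let $t_0=1/(4(d+2))$. For $0\le t\le t_0$, set
$$h_t(\mathbf x)=\big(1+t\psi(\mathbf x)\big)\varphi(\mathbf x),\qquad \psi(\mathbf x)=(\|\mathbf x\|^2-d-2)^2-2(d+2).$$

Since $\psi\ge-2(d+2)$, we have $1+t\psi\ge1/2$. Lemma 1 in Appendix A gives $\mathbb E\,\psi(\mathbf z)=\mathbb E\,\|\mathbf z\|^2\psi(\mathbf z)=0$, so
$$\int h_t\,d\mathbf x=1,\qquad\int\|\mathbf x\|^2h_t\,d\mathbf x=d.\tag{3}$$
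Thus $h_t$ is a smooth, positive, spherically symmetric density with the same mean square error as $h_0=\varphi$.

### B. MA FOR THE PERTURBED DENSITIES

For symmetric noise, only the second integral in Eq. (1) matters.

**Theorem 1 (Dominant Integral [5]).** If $h$ is a positive density with $h(-\mathbf x)=h(\mathbf x)$, then
$$I_\lambda(h,h_{q,\mathbf g})\le I_\lambda(h_{q,\mathbf g},h)$$
for all $\lambda\in\mathbb Z^+$, $q\in(0,1]$, and $\mathbf g\in\mathbb R^d$.

**Proof.** See Appendix B1.

Define the moments of the likelihood ratio by
$$M_k(h,\mathbf g)=\int h(\mathbf x-\mathbf g)^k\,h(\mathbf x)^{1-k}\,d\mathbf x,$$
so that $M_0=M_1=1$. The binomial theorem, with $0^0=1$, gives
$$I_\lambda(h_{q,\mathbf g},h)=\sum_{k=0}^{\lambda+1}w_kM_k(h,\mathbf g),\qquad w_k=\binom{\lambda+1}{k}q^k(1-q)^{\lambda+1-k}.\tag{4}$$
For GM, completing the square gives
$$\varphi(\mathbf x-\mathbf g)^k\varphi(\mathbf x)^{1-k}=e^{k(k-1)\|\mathbf g\|^2/2}\,\varphi(\mathbf x-k\mathbf g),\tag{5}$$
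and hence $M_k(\varphi,\mathbf g)=e^{k(k-1)\|\mathbf g\|^2/2}$. The perturbation lowers the worst case of each moment of order at least two.

**Theorem 2 (Moment Reduction).** Fix $d$, $\Delta>0$, and an integer $k\ge2$. For all sufficiently small $t>0$,
$$\sup_{\|\mathbf g\|\le\Delta}M_k(h_t,\mathbf g)<e^{k(k-1)\Delta^2/2}.$$

**Proof.** See Appendix B2.

## V. ANALYSIS OF OPTIMAL MECHANISM

Section V-A states the optimization problem of [3], and Section V-B shows that GM never solves it. Section V-C compares the two arguments.

### A. PROBLEM FORMULATION

**Problem 1 (Optimal Density Function [3]).** Among continuous functions $h\ge0$ on $\mathbb R^d$, minimize $\varepsilon(h)$ subject to
$$\int h\,d\mathbf x=1,\qquad\int\|\mathbf x\|^2h\,d\mathbf x=d\sigma^2 .$$

### B. NON-OPTIMALITY OF GM

For GM, the infimum in Eq. (2) is attained at a finite order. At that order, Eq. (4) involves finitely many moments, and Theorem 2 lowers all the nonconstant ones at once. This yields [3, Theorem 7], stated here with its quantifiers explicit.

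**Theorem 3 (Non-Optimality of GM).** For every choice of the parameters in Table 1 and all sufficiently small $t>0$, the density $h(\mathbf x)=\sigma^{-d}h_t(\mathbf x/\sigma)$ is feasible for Problem 1 and satisfies
$$\varepsilon(h)<\varepsilon(\varphi_\sigma).$$
In particular, GM does not minimize the privacy loss for the given mean square error.

**Proof.** See Appendix B3.

**Remark 1.** The conclusion persists if Eq. (1) ranges only over the shifts that a particular query can produce, with $\Delta$ the supremum of their norms. This restriction leaves the value for GM unchanged and cannot increase the value for $h$.

### C. COMPARISON WITH THE VARIATION METHOD

Table 2 shows what replaces each step of the original argument.

**TABLE 2. Steps of the Two Arguments**

| Task | Argument in [3] | Present proof |
|---|---|---|
| Compare the two integrals | Paired Riemann sums | Reflection and a geometric sum |
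| Handle the constraints | Two Lagrange functionals and their functional derivatives | Two Gaussian expectations |
| Handle $q<1$ | A cited amplification lemma | Binomial theorem |
| Rule out GM | Substitution in the necessary conditions and expansion in $\lambda$ | Taylor's theorem in $t$ and $(k-1)^3<k^3$ |

The direct proof also avoids two steps of [3] that would need further justification. First, the amplification lemma gives an upper bound on the privacy loss, so it does not by itself show that subsampling preserves the ordering of mechanisms under Eq. (2). Second, comparing coefficients of $\lambda$ treats the Lagrange multipliers as independent of $\lambda$, although they arise from a separate problem for each $\lambda$.

## VI. CONCLUSION

GM is not optimal under MA because a small quartic perturbation preserves its mean square error and lowers the likelihood-ratio moments on which the accountant depends. The same calculation applies in every dimension and at every sampling ratio. Like the theorem of [3], the result concerns the privacy loss computed by MA, and it does not identify the optimal density. Determining that density, and the size of its advantage over GM, are natural next questions.

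## REFERENCES

[1] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, pp. 211–407, 2014.

[2] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *Proc. of CCS*, 2016, pp. 308–318.

[3] Y. Li, X. Ren, F. Zhao, and S. Yang, "$p$-power exponential mechanisms for differentially private machine learning," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3129130.

[4] I. Mironov, "Rényi differential privacy," in *Proc. of IEEE CSF*, 2017, pp. 263–275.

[5] I. Mironov, K. Talwar, and L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530, 2019.

[6] Y. Zhu and Y.-X. Wang, "Poisson subsampled Rényi differential privacy," in *Proc. of ICML*, 2019, pp. 7634–7642.

[7] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," arXiv:2207.00420, 2022.

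[8] W. Alghamdi et al., "Optimal multidimensional differentially private mechanisms in the large-composition regime," in *Proc. of IEEE ISIT*, 2023.

[9] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," in *Proc. of ICML*, 2025, arXiv:2504.14730.

[10] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," in *Proc. of ICML*, 2026, arXiv:2606.08681.

[11] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," arXiv:1002.2271, 2010.

[12] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

## APPENDIX. PROOFS OF THE THEORETICAL CONCLUSIONS

### A. ONE LEMMA

**Lemma 1.** For every $\mathbf m\in\mathbb R^d$, we have $\mathbb E\,\psi(\mathbf z+\mathbf m)=\|\mathbf m\|^4$. Moreover, $\mathbb E\,\|\mathbf z\|^2\psi(\mathbf z)=0$.

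**Proof.** The first three moments of the chi-square variable $\|\mathbf z\|^2$ are $d$, $d(d+2)$, and $d(d+2)(d+4)$. By symmetry, $\|\mathbf z\|^2$ and $\mathbf m\cdot\mathbf z$ are uncorrelated. Hence $\|\mathbf z+\mathbf m\|^2$ has mean $d+\|\mathbf m\|^2$ and variance $2d+4\|\mathbf m\|^2$, and
$$\mathbb E\,\psi(\mathbf z+\mathbf m)=2d+4\|\mathbf m\|^2+(\|\mathbf m\|^2-2)^2-2(d+2)=\|\mathbf m\|^4 .$$
Expanding $\psi(\mathbf z)=\|\mathbf z\|^4-2(d+2)\|\mathbf z\|^2+d(d+2)$, we also get
$$\mathbb E\,\|\mathbf z\|^2\psi(\mathbf z)=d(d+2)\big[(d+4)-2(d+2)+d\big]=0.\qquad\square$$

### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 1

**Proof.** Let $F$ and $B$ be the integrands of $I_\lambda(h_{q,\mathbf g},h)$ and $I_\lambda(h,h_{q,\mathbf g})$, respectively. Both are nonnegative, so it suffices to prove the pointwise inequality
$$B(\mathbf x)+B(\mathbf g-\mathbf x)\le F(\mathbf x)+F(\mathbf g-\mathbf x)\tag{6}$$
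and integrate it.

Since $h$ is even, the reflection $\mathbf x\mapsto\mathbf g-\mathbf x$ exchanges $h(\mathbf x)$ and $h(\mathbf x-\mathbf g)$. We may therefore assume that $r=h(\mathbf x-\mathbf g)/h(\mathbf x)\ge1$. Put
$$u=1-q+qr,\qquad v=1-q+q/r,\qquad S(y)=1+\sum_{j=1}^{\lambda}(y^j+y^{-j}).$$
Since $y^{\lambda+1}-y^{-\lambda}=(y-1)S(y)$, the right side of Eq. (6) minus the left side is
$$h(\mathbf x)\big[(u-1)S(u)+r(v-1)S(v)\big]=q(r-1)\,h(\mathbf x)\,\big[S(u)-S(v)\big].$$
We have $0<v\le1$ and $uv=1+q(1-q)(r-1)^2/r\ge1$, so $1\le1/v\le u$. As $S$ is increasing on $[1,\infty)$, it follows that $S(v)=S(1/v)\le S(u)$. This proves Eq. (6). $\square$

#### 2) Proof of Theorem 2

**Proof.** Let $\|\mathbf g\|\le\Delta$ and $0\le t\le t_0$. By Eq. (5) and the substitution $\mathbf x=\mathbf z+k\mathbf g$,
$$M_k(h_t,\mathbf g)=e^{k(k-1)\|\mathbf g\|^2/2}\;\mathbb E\,G(t),\qquad G(t)=\frac{(1+ta)^k}{(1+tb)^{k-1}},$$
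where $a=\psi(\mathbf z+(k-1)\mathbf g)$ and $b=\psi(\mathbf z+k\mathbf g)$. We have $G(0)=1$, and Lemma 1 gives
$$\mathbb E\,G'(0)=k\,\mathbb Ea-(k-1)\,\mathbb Eb=-c\|\mathbf g\|^4,\qquad c=k(k-1)\big[k^3-(k-1)^3\big]>0 .$$
Since $1+tb\ge1/2$, the second derivative
$$G''(t)=k(k-1)(a-b)^2\,\frac{(1+ta)^{k-2}}{(1+tb)^{k+1}}$$
is bounded by a polynomial in $\|\mathbf z\|$ that depends only on $d,k,\Delta$. Applying Taylor's theorem to $G$ and then taking expectations, we obtain
$$\mathbb E\,G(t)\le1-ct\|\mathbf g\|^4+Ct^2,$$
where $C>0$ depends only on $d,k,\Delta$. With $s=\|\mathbf g\|^2$, the inequality $1+y\le e^y$ now gives
$$\ln M_k(h_t,\mathbf g)\le\tfrac12k(k-1)s-cts^2+Ct^2 .$$
If $4ct\Delta^2\le k(k-1)$, the right side is increasing in $s$ on $[0,\Delta^2]$. Hence
$$\sup_{\|\mathbf g\|\le\Delta}\ln M_k(h_t,\mathbf g)\le\tfrac12k(k-1)\Delta^2-t\,(c\Delta^4-Ct).$$
This is strictly less than $\tfrac12k(k-1)\Delta^2$ when, in addition, $0<t<c\Delta^4/C$. $\square$

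#### 3) Proof of Theorem 3

**Proof.** Feasibility follows from Eq. (3). Dividing both the noise and the shifts by $\sigma$ leaves the integrals in Eq. (1) unchanged. We may thus replace $\Delta$ by $\Delta/\sigma$ and assume that $\sigma=1$.

By Theorem 1 and Eqs. (4) and (5),
$$e^{\alpha(\lambda;\varphi)}=\sum_{k=0}^{\lambda+1}w_k\,e^{k(k-1)\Delta^2/2}\ \ge\ q^{\lambda+1}e^{\lambda(\lambda+1)\Delta^2/2}.$$
Therefore $\alpha(\lambda;\varphi)$ is finite and $\alpha(\lambda;\varphi)/\lambda\to\infty$. It follows that the infimum defining $\varepsilon(\varphi)$ is attained. Fix a minimizing $\lambda$.

For all sufficiently small $t>0$, Theorem 2 holds simultaneously for $k=2,\dots,\lambda+1$. We also have $M_0=M_1=1$, $w_k\ge0$, and $w_{\lambda+1}=q^{\lambda+1}>0$. Applying Theorem 1 and Eq. (4) to $h_t$ gives
$$e^{\alpha(\lambda;h_t)}\le\sum_{k=0}^{\lambda+1}w_k\sup_{\|\mathbf g\|\le\Delta}M_k(h_t,\mathbf g)<\sum_{k=0}^{\lambda+1}w_k\,e^{k(k-1)\Delta^2/2}=e^{\alpha(\lambda;\varphi)}.$$
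Consequently,
$$\varepsilon(h_t)\le\frac{T\alpha(\lambda;h_t)+\ln(1/\delta)}{\lambda}<\frac{T\alpha(\lambda;\varphi)+\ln(1/\delta)}{\lambda}=\varepsilon(\varphi).\qquad\square$$
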